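# Minimax-Optimal Neural Estimation of Structural Equation Models: A Variance-Reduced Adversarial Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Many structural equation models (SEMs) reduce to a linear equation in a conditional expectation operator. Liao et al. (2020) solve its Tikhonov regularization through a game between two ReLU neural networks (NNs) of width $m$. With $T$ samples, they obtain suboptimality $O(T^{-1/2}+m^{-1/4})$ for 2-layer NNs and $\tilde O(T^{-1/2}+m^{-1/6})$ for multi-layer NNs. We improve both terms. For inputs in $\mathbb R^d$ and regularization level $\alpha\in[0,1]$, a single-pass variance-reduced algorithm replaces $T^{-1/2}$ by
$$T^{-1/2}(1+\alpha^2T)^{-1/(4d-2)}$$
at every fixed depth. A lower bound for wide 2-layer NNs shows that this is optimal in both $T$ and $\alpha$. When the input directions have bounded densities, we also reduce the width term to $m^{-1/2+1/(d+2)}$ at every fixed depth, up to logarithmic factors. The width improvement holds for the original algorithm as well.

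## 1 Introduction

An SEM usually identifies its unknown function through a conditional moment restriction. Liao, Chen, Yang, Dai, Wang and Kolar [1] write such restrictions as
$$Af=b, \tag{1}$$
where the conditional expectation operator $A$ is available only through samples. They regularize (1), convert it into a min-max game between two NNs, and run projected stochastic gradient descent-ascent. Their main result, Theorem 4.1 of [1], compares the output with the best network in the search space.

That bound has two sources of slack. The regret analysis ignores the curvature of the game in function space. The linearization step bounds the expected norm of the gradient error, although only the norm of its expectation biases the algorithm. Removing the slack takes some work: the game is not strongly convex in the weights, the optimum may lie on the boundary of the search space, and a perturbation of a deep network can concentrate on the units that are about to switch.

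This paper makes three contributions. **First**, we determine the optimal dependence on the sample size and the regularization level. A single-pass algorithm attains it, and (1) need not have a solution. **Second**, we prove sharper linearization bounds for ReLU networks, uniformly over the search space. **Finally**, we obtain a faster consistency rate without the closedness assumption of [1].

The table compares suboptimality bounds for fixed $\alpha>0$, under the closedness assumption of [1] and up to logarithmic factors.

| Setting | Liao et al. [1] | This paper |
|---|---|---|
| 2-layer, assumptions of [1] | $T^{-1/2}+m^{-1/4}$ | $T^{-d/(2d-1)}+m^{-d/(2d+4)}$ |
| Multi-layer, arbitrary bounded inputs | $T^{-1/2}+m^{-1/6}$ | $T^{-d/(2d-1)}+m^{-1/6}$ |
| Multi-layer, directions with bounded density | $T^{-1/2}+m^{-1/6}$ | $T^{-d/(2d-1)}+m^{-d/(2d+4)}$ |

### 1.1 Examples of generalized SEM

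**Example 1** (Instrumental variable regression). Suppose $Y=f(X_1)+e$ with $\mathbb E[e\mid X_2]=0$. Then (1) holds with $b=\mathbb E[Y\mid X_2]$. Each equation of a demand and supply system has this form [1].

**Example 2** (Weak and invalid instruments). If $X_2$ affects $Y$ directly, then (1) may have no solution of moderate norm. The regularized problem is still well defined. Our lower bound comes from such instances, with weak dependence between $X_1$ and $X_2$.

### 1.2 Related work

**Neural networks in structural equation models.** The closest work is [1]. Zhu et al. [2] study the same game in the mean-field regime. Their $O(1/T)$ term refers to the running time of a population gradient flow, so it is not a rate in the sample size. Chen et al. [3] analyze a double-loop mean-field Langevin method for 2-layer two-stage least squares. Smith and Ruszczyński [4] obtain a $T^{-1/2}$ rate for a stationarity measure in streaming conditional optimization.

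Fast statistical rates are known for estimators that solve an empirical problem exactly, when (1) has a solution [5, 6, 7]. Bennett et al. [8] replace closedness by realizability of a saddle point, an idea that we use in Section 4.2.

**Neural tangent kernel and overparametrized NNs.** The exponents $1/4$ and $1/6$ in [1] come from the linearization lemmas of [9, 10, 11]. Width errors of order $m^{-1/2}$ are available for smooth activations [12], or when each neuron is constrained separately [13]. Neither result covers ReLU networks on a full Frobenius ball. Optimal rates for ordinary regression with wide networks appear in [14, 15]. The Hölder continuity and the spectrum of the limiting 2-layer kernel are studied in [16].

**Variance reduction.** Our gradient estimator is that of SVRG [17], in the streaming form of Frostig et al. [18]. Balamurugan and Bach [19] extended SVRG to saddle-point problems. Those analyses use strong convexity in the parameters. We use curvature in function space together with an effective dimension [20].

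### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm. Collections of weights are treated as vectors. Positive constants $C,c$ depend only on the dimension $d$, the depth $H$, the radius $B$ and the constant $c_0$ in the assumptions. The symbol $K$ denotes a factor $C(\log m)^C$. For the centered 2-layer NNs defined below, $K$ is a constant throughout. All these symbols may change from line to line.

We assume $m\ge C$. "With high probability" (w.h.p.) means with probability at least $1-\exp(-c\log^2m)$ over the initialization.

## 2 Adversarial SEM

### 2.1 Problem setup

We observe $T\ge4$ independent copies of $\xi=(X_1,X_2,Y)$, where $X_1,X_2\in\mathbb R^d$ and $d\ge2$. Put $Af=\mathbb E[f(X_1)\mid X_2]$ and $b=\mathbb E[Y\mid X_2]$. A known $b$ corresponds to $Y=b(X_2)$. For $\alpha\in[0,1]$, the objective is
$$L(f)=\tfrac12\|Af-b\|^2+\tfrac\alpha2\|f\|^2 .$$

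### 2.2 Saddle-point formulation

The payoff of the game in [1] is
$$\phi(f,u)=\mathbb E\big[(f(X_1)-Y)u(X_2)-\tfrac12u(X_2)^2+\tfrac\alpha2f(X_1)^2\big].$$
Completing the square gives
$$\phi(f,u)=L(f)-\tfrac12\|Af-b-u\|^2. \tag{2}$$

## 3 Neural Network Parametrization

### 3.1 Network classes

Let $\sigma(t)=\max\{t,0\}$. Gradients are computed with $\sigma'(0)=0$.

**2-layer NNs.** Let $N(x;W)=m^{-1/2}\sum_{r=1}^m s_r\sigma(W_r^\top x)$. The $s_r$ are uniform signs and $W_r(0)\sim\mathcal N(0,I/d)$. The search space is $S=\{\theta:\|\theta\|\le B\}$.

**Multi-layer NNs.** Let
$$a^0=m^{-1/2}W^0x,\qquad a^h=m^{-1/2}\sigma(W^ha^{h-1})\quad(1\le h\le H),\qquad N(x;W)=s^\top a^H .$$
The matrices are initialized with $\mathcal N(0,2)$ entries and $s$ with $\mathcal N(0,1)$ entries. The search space is $S=\{\theta:\|\theta^h\|_F\le B,\ 1\le h\le H\}$. The factor $m^{-1/2}$ in $a^0$ is absent from the display in [1], but it is needed for the gradient bounds that [1] imports from [10, 11].

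In both cases all initial variables are independent, and $s$ and $W^0$ are not trained. We set $f_\theta=N(\cdot\,;W(0)+\theta)$ and $\mathcal F=\{f_\theta:\theta\in S\}$. Our upper bounds also hold for *centered* NNs, in which $N(\cdot\,;W(0))$ is subtracted from $f_\theta$. The adversary uses $u_\omega=f_\omega$.

### 3.2 Algorithm

Write $z=(\theta,\omega)\in\mathcal Z=S\times S$, and let $\Pi$ be the projection onto $\mathcal Z$. The stochastic descent-ascent direction is
$$g(z;\xi)=\Big(\big(u_\omega(X_2)+\alpha f_\theta(X_1)\big)\nabla f_\theta(X_1),\ \big(u_\omega(X_2)+Y-f_\theta(X_1)\big)\nabla u_\omega(X_2)\Big).$$

**Algorithm 1** (from [1]). Start at $z_0=0$ and iterate $z_{t+1}=\Pi(z_t-\eta g(z_t;\xi_t))$. Set $\bar z=T^{-1}\sum_{t<T}z_t$.

**Algorithm 2.** Start at $\tilde z_0=0$. Epoch $k=1,2,\dots$ has length $n=2^k$ and consists of three steps.

1. Set $z_0=\tilde z_{k-1}$. Let $\bar g$ be the average of $g(z_0;\xi)$ over $n$ fresh samples.
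2. For $t=0,\dots,n-1$, draw a fresh $\xi_t$ and set
$$z_{t+1}=\Pi\big(z_t-\eta[g(z_t;\xi_t)-g(z_0;\xi_t)+\bar g]\big).$$
3. Set $\tilde z_k=n^{-1}\sum_{t=1}^nz_t$.

Let $k_*$ be the last epoch that $T$ samples can complete, so that $2^{k_*}>T/8$. Set $\bar z=\tilde z_{k_*}$.

Both algorithms output the single network $\bar f=f_{\bar\theta}\in\mathcal F$, where $\bar z=(\bar\theta,\bar\omega)$. Algorithm 2 reads each sample once and evaluates $g$ at most $3T/2$ times.

## 4 Main results

As in [1], we measure suboptimality by $E(f)=L(f)-L^*$, where $L^*=\min_{f\in\mathcal F}L(f)$.

**Assumption 1** (Boundedness). Almost surely, $\|X_1\|,\|X_2\|\le1$ and $|Y|\le c_0$.

**Assumption 2** (Regularity of directions). For $i=1,2$, we have $X_i\neq0$ almost surely. There is $\gamma\in[1,3/2]$ such that $\bar X_i=X_i/\|X_i\|$ satisfies, for all unit $v$ and all $\zeta>0$,
$$\mathbb P(|v^\top\bar X_i|\le\zeta)\le c_0\zeta,\qquad \mathbb P(\|\bar X_i-v\|\le\zeta)\le c_0\zeta^\gamma .$$

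The first inequality follows from Assumption 4 of [1]. It implies the second with $\gamma=1$, because a cap lies in a slab. If the directions have bounded densities on the sphere, Assumption 2 holds with $\gamma=\min\{d-1,3/2\}$.

Define the width error by
$$\varepsilon_m=\begin{cases}
m^{-d/(2d+4)}&\text{2-layer NNs, under Assumption 2},\\
m^{-1/2}&\text{the same, with }W_r(0)\text{ uniform on the unit sphere},\\
m^{-d/(2d+4)}+m^{-\gamma/3}&\text{multi-layer NNs, under Assumption 2},\\
m^{-1/6}&\text{multi-layer NNs, without Assumption 2}.
\end{cases}\tag{3}$$
In the third case, the first summand dominates if the directions have bounded densities or if $d\le4$. Also define
$$r(\alpha,T)=T^{-1/2}(1+\alpha^2T)^{-1/(4d-2)},\qquad
\varepsilon_{\rm cl}=\sup_{f\in\mathcal F}\inf_{u\in\mathcal F}\|Af-b-u\|^2 .$$
The closedness assumption of [1] (Assumption 5 there) states that $\varepsilon_{\rm cl}=0$.

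**Theorem 4.1** (Global convergence). *Suppose Assumption 1 holds, and consider any case of (3). With high probability, the initialization is such that for every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$ over the data.*

1. *Algorithm 1 with any stepsize $\eta>0$ satisfies*
$$E(\bar f)\le K\Big(\eta+\frac1{\eta T}+\sqrt{\frac{\log(1/\delta)}T}+\varepsilon_m\Big)+\frac{\varepsilon_{\rm cl}}2 .$$
2. *Run Algorithm 2 with $\alpha'=\max\{\alpha,T^{-1/2}\}$ in place of $\alpha$ in $g$. Take $\eta=\alpha'/K_0$, where $K_0$ is a sufficiently large factor of the same form as $K$. Then*
$$E(\bar f)\le K\big(r(\alpha,T)\log(10/\delta)+\varepsilon_m\big)+\frac{\varepsilon_{\rm cl}}2 .$$

Part 1 also holds for the average of networks that [1] outputs. For fixed $\alpha>0$, the sampling term in part 2 has order $T^{-d/(2d-1)}$. The theorem needs no assumption on the spectrum of the tangent kernel, and the optimum may lie on the boundary of $S$. For Gaussian 2-layer NNs, the width exponent equals that of [1] when $d=2$ and is strictly better when $d\ge3$.

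### 4.1 Optimality

**Theorem 4.2** (Minimax lower bound). *Fix $d\ge2$ and $B>0$, and use centered 2-layer NNs. There are $c_0,c>0$ with the following property. For every $T$ and $\alpha\in[0,1]$, there is a finite family $\mathcal P$ of distributions, satisfying Assumptions 1 and 2 and sharing a known $b$, such that:*

1. *under each $P\in\mathcal P$, $\varepsilon_{\rm cl}\to0$ in probability as $m\to\infty$;*
2. *for all sufficiently large $m$,*
$$\inf_{\check f}\max_{P\in\mathcal P}\mathbb E\big[E(\check f)\big]\ge c\,r(\alpha,T).$$

*The infimum is over all estimators that depend on the $T$ samples and the initialization and satisfy $\|\check f\|\le B$.*

The norm restriction admits every network in $\mathcal F$ and every average of such networks. Since $K$ is a constant for this architecture, integrating Theorem 4.1 over $\delta$ gives a matching upper bound as $m\to\infty$. In particular, the rate $T^{-1/2}$ is optimal exactly when $\alpha=O(T^{-1/2})$.

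### 4.2 Consistency

For $\alpha>0$, let $f^\alpha$ minimize $L$ over $L^2(X_1)$, and put $u^\alpha=Af^\alpha-b$. Let $\varepsilon_f$ and $\varepsilon_u$ be the squared $L^2$ distances from $f^\alpha$ and $u^\alpha$ to $\mathcal F$.

**Theorem 4.3** (Consistency without closedness). *In the setting of Theorem 4.1, part 2, suppose that $\alpha>0$ and that (1) has a solution $f^\circ=(A^*A)^{\beta/2}w$ with $\beta>0$. With the same probability,*
$$\|\bar f-f^\circ\|^2\le2\|w\|^2\alpha^{\min\{\beta,2\}}+K\Big(\frac{\log(10/\delta)}{(\alpha^2T)^{d/(2d-1)}}+\frac{\varepsilon_m+\varepsilon_f}\alpha+\frac{\varepsilon_u}{\alpha^2}\Big).$$

The assumptions of Theorem 4.2 of [1] give $\varepsilon_f=\varepsilon_u=0$. For $\beta\le2$, tuning $\alpha$ then yields
$$\tilde O\big(T^{-\beta/(2\beta+2-\beta/d)}+\varepsilon_m^{\beta/(\beta+1)}\big).$$
The rate in [1] is $T^{-\beta/(2\beta+2)}+m^{-\beta/(4\beta+4)}$ and covers only 2-layer NNs. We do not claim that our consistency rate is optimal. Faster rates are available under exact optimization and closedness [6].

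## 5 Proof sketch

We state the main lemmas here. The appendices contain complete proofs.

### 5.1 Local linearization of NNs

Let $\varphi(x)=\nabla f_\theta(x)|_{\theta=0}$ and $\hat f_\theta=f_0+\langle\varphi,\theta\rangle$.

**Lemma 5.1** (Error of local linearization). *In each case of (3), the following hold w.h.p. for $X\in\{X_1,X_2\}$, simultaneously for all $\theta\in S$ and all $v$.*

- (a) $|f_\theta(x)|+\|\nabla f_\theta(x)\|\le K$ *whenever* $\|x\|\le1$.
- (b) $\mathbb E_X|\langle\nabla f_\theta(X)-\varphi(X),v\rangle|\le K\varepsilon_m\|v\|$.
- (c) $\mathbb E_X\|\nabla f_\theta(X)-\varphi(X)\|^2\le K\varepsilon_m$.
- (d) *For each $\zeta\in(0,1]$, some subspace $\mathcal V$ of dimension at most $C\zeta^{1-d}$ satisfies* $\mathbb E_X\operatorname{dist}(\varphi(X),\mathcal V)^2\le K(\zeta+m^{-1/2})$.

The width improvement comes from (b). Different inputs switch different units, so a single direction $v$ cannot align with the gradient error at most inputs.

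Let $\hat\phi$ and $\hat g$ be obtained from $\phi$ and $g$ by linearizing both networks. Put $G=\mathbb E_\xi g$ and $\hat G=\mathbb E_\xi\hat g$.

**Lemma 5.2** (Closeness of the two games). *On the event of Lemma 5.1, uniformly on $\mathcal Z$, we have $\|g\|,\|\hat g\|\le K$ and*
$$|\phi-\hat\phi|+\|G-\hat G\|+\mathbb E_\xi\|g-\hat g\|^2\le K\varepsilon_m .$$

### 5.2 Convergence analysis

Let $\Sigma_{ij}=\mathbb E[\varphi(X_i)\varphi(X_j)^\top]$ and $\Sigma=\operatorname{diag}(\Sigma_{11},\Sigma_{22})$. Then $\hat G(z)=Mz+\hat G(0)$, where
$$M=\begin{pmatrix}\alpha\Sigma_{11}&\Sigma_{12}\\-\Sigma_{21}&\Sigma_{22}\end{pmatrix},\qquad Q(w):=w^\top Mw\ge\alpha\,w^\top\Sigma w .$$
Define $\Gamma(z',z)=\hat\phi(\theta',\omega)-\hat\phi(\theta,\omega')$, which is convex in $z'$. Expanding the quadratic gives
$$\Gamma(z',z)=\langle\hat G(z'),z'-z\rangle-\tfrac12Q(z'-z)=\langle\hat G(z),z'-z\rangle+\tfrac12Q(z'-z). \tag{4}$$
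The convex-concave function $\hat\phi$ has a saddle point $z^*$ in the compact convex set $\mathcal Z$. First-order optimality and (4) imply
$$Q(z-z^*)\le2\Gamma(z,z^*)\qquad(z\in\mathcal Z). \tag{5}$$
Thus the duality gap controls distance in function space. That distance in turn controls the variance of the update in Algorithm 2, which gives a contraction.

**Lemma 5.3** (One epoch). *Let $0<\alpha\le1$ and $\eta=\alpha/K_0$. Condition on an initialization in the event of Lemma 5.1 and on the starting point $z_0$ of an epoch of length $n$. For $\ell\ge1$, with probability at least $1-5e^{-\ell}$,*
$$\mathcal G:=\sup_{z\in\mathcal Z}\frac1n\sum_{t=1}^n\Gamma(z_t,z)\le\frac{Q(z_0-z^*)}{16}+K\big(\varrho(\ell/n)+\varepsilon_m\big),$$
*where* $\varrho(\nu)=\nu/\alpha+\sqrt\nu\,(\nu/\alpha^2)^{1/(4d-2)}$.

## 6 Conclusions

We have identified the minimax sampling error of the regularized neural SEM problem and attained it in one pass over the data. We have also reduced the width error for shallow and deep ReLU networks.

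Two limitations remain. The exponent $d/(2d+4)$ is sharp for the 2-layer linearization bound (Appendix A), but we prove no lower bound in $m$ for the algorithms. Our constants also do not track $d$, $B$ or $H$, whereas the bounds in [1] are polynomial in $B$ and $H$.

## Broader Impact

These results concern the accuracy with which a regularized moment problem can be solved. A small suboptimality does not validate an instrument, and a causal interpretation still requires identification assumptions.

# Appendices

## A Linear approximation error of 2-layer NNs

We begin with facts common to both architectures. Along a segment of weights, every preactivation is piecewise polynomial. The chain rule therefore holds at all but finitely many points, and
$$f_\theta(x)-f_0(x)=\int_0^1\langle\nabla f_{t\theta}(x),\theta\rangle\,dt. \tag{6}$$

Gradients are bounded by $1$ for 2-layer NNs, and by $C$ for multi-layer NNs on the event of Lemma B.1(i). This proves Lemma 5.1(a) for centered NNs. For uncentered NNs, $N(\cdot\,;W(0))$ is w.h.p. $C\sqrt m$-Lipschitz. At a fixed $x$, conditionally on the hidden weights, it is sub-Gaussian with a variance proxy that is w.h.p. at most $C$. A union bound over an $m^{-1/2}$-net gives $\sup_{\|x\|\le1}|N(x;W(0))|\le C\log m$, which proves (a).

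Gradients are positively homogeneous in $x$. In proving (b)–(d), we may thus replace $X$ by its direction and assume $\|X\|=1$. For (d), it suffices to treat dyadic $\zeta\in[m^{-1/2},1]$. Let $\pi(x)$ be a nearest point in a fixed $\zeta$-net of the sphere of size at most $C\zeta^{1-d}$. We take $\mathcal V$ to be the span of $\varphi$ on this net, so it is enough to show
$$\mathbb E_X\|\varphi(X)-\varphi(\pi(X))\|^2\le K\zeta. \tag{7}$$

**Proof of Lemma 5.1(b)–(d), 2-layer NNs.** Put $w_r=W_r(0)$ and $\tau=m^{-1/(d+2)}$. The number of rows with $\|w_r\|\le\tau$ is binomial with mean at most $Cm\tau^d=C\tau^{-2}$. It is therefore at most $C\tau^{-2}$ w.h.p.

Unit $r$ can switch at $X$ only if $|w_r^\top X|\le\|\theta_r\|$. This event has probability $P_r\le\min\{1,c_0\|\theta_r\|/\|w_r\|\}$. Treating the short rows separately gives
$$\sum_rP_r^2\le C\tau^{-2}+c_0^2B^2\tau^{-2}\le Cm\varepsilon_m^2 .$$
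For rows on the unit sphere, $\sum_rP_r^2\le c_0^2B^2$, so the same final bound holds. The left side of (b) is at most $m^{-1/2}\sum_rP_r\|v_r\|$, and that of (c) is at most $m^{-1}\sum_rP_r$. Cauchy–Schwarz proves both claims.

The left side of (7) is at most
$$\zeta^2+\frac1m\sum_r\mathbb P_X\big(\mathbf 1\{w_r^\top X>0\}\neq\mathbf 1\{w_r^\top\pi(X)>0\}\big).$$
The summands are independent, lie in $[0,1]$, and have mean at most $\zeta$. Chernoff's bound gives (7) with failure probability $e^{-cm\zeta}$. ∎

**Sharpness.** Let $X$ be uniform on the sphere. Set $\theta_r=-2w_r$ for the rows with $s_r=1$ and $c\tau/2\le\|w_r\|\le c\tau$, and set $\theta_r=0$ otherwise. W.h.p. there are $\Theta(\tau^{-2})$ such rows, and $\|\theta\|\le B$ if $c$ is small. Then $f_\theta-\hat f_\theta=m^{-1/2}\sum|w_r^\top x|$, summed over these rows. Its mean has order $m^{-d/(2d+4)}$. By (6), the exponent in (b) cannot be improved for Gaussian initialization.

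## B Linear approximation error of multi-layer NNs

Unmarked quantities are evaluated at initialization. Put
$$p^h=W^ha^{h-1},\qquad D^h=\operatorname{diag}(\mathbf 1\{p^h>0\}),\qquad U^h=m^{-1/2}W^h,\qquad U^{H+1}=m^{-1/2}s^\top .$$
For $1\le l<h\le H+1$, define $J^{l+1,l}=U^{l+1}$ and $J^{h,l}=U^hD^{h-1}J^{h-1,l}$. The derivatives of the preactivations in the weight direction $v$ satisfy
$$q^1[v]=v^1a^0,\qquad q^h[v]=v^ha^{h-1}+U^hD^{h-1}q^{h-1}[v], \tag{8}$$
where $v^{H+1}=0$. Thus $q^{H+1}[v]=\langle\varphi(x),v\rangle$.

Suppose a property holds w.h.p. at each fixed $x$. By Fubini's theorem and Markov's inequality, w.h.p. it fails only on a set of inputs of probability at most $1/m$. Since gradients are bounded, such sets are negligible in Lemma 5.1.

### B.1 Properties of the initialization

The following estimates are of the type used in [10].

**Lemma B.1.** *With high probability:*

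- (i) $\|W^h\|,\|s\|\le C\sqrt m$ *and* $\|a^h(x)\|\ge c$ *for all unit $x$ and $0\le h\le H$.*

*For each fixed unit $x$, with high probability:*

- (ii) $\#\{r:|p_r^h(x)|\le t\}\le Cmt$ *for all $1\le h\le H$ and $t\ge m^{-1/2}$;*
- (iii) *every submatrix of $J^{h,l}$, with rows $I$ and columns $I'$, has norm at most* $K\sqrt{(|I|+|I'|)/m}$.

*Proof.* The Gaussian norm bounds fail with probability $e^{-cm}$, and they make each $a^h$ $C$-Lipschitz. At a fixed $x$, we have $\|a^0\|\ge1$ and $\|a^h\|\ge\|a^{h-1}\|/2$ except with probability $e^{-cm}$. A net of constant size proves (i).

Given the lower layers, the $p_r^h(x)$ are independent with densities at most $C$. Chernoff's bound at dyadic $t$ proves (ii).

For fixed unit vectors $y,y'$, we have $y^\top J^{h,l}y'=y^\top U^hy''$, where $y''$ depends only on the lower layers and $\|y''\|\le C$. This is conditionally Gaussian with variance at most $C/m$. For $|I|+|I'|=k$, the supports and their $1/4$-nets give at most $k(9m)^k$ pairs $(y,y')$. Each exceeds $C\log m\sqrt{k/m}$ with probability at most $2e^{-k\log^2m}$. A union bound proves (iii). ∎

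Given $W^0$, we have $p^1_r(x)=w_r^\top x$ for independent centered Gaussian vectors $w_r\in\mathbb R^d$. Except with probability $e^{-cm}$, their covariance lies between $cI$ and $CI$.

### B.2 Hidden units are rarely close to switching

We adapt the local nondeterminism method for Gaussian local times [21], using a small-ball argument [22] to handle finite width. Set $k=\lceil\log^2m\rceil$.

**Lemma B.2.** *Fix unit vectors $x,x_1,\dots,x_j$ with $0\le j<k$. Suppose $\|x\pm x_i\|\ge\rho$ for all $i$, where $m^{-1/3}\le\rho\le1$. With probability at least $1-\exp(-m^{1/4})$,*
$$\operatorname{dist}\big(a^h(x),\operatorname{span}\{a^h(x_i)\}_{i\le j}\big)\ge c(\rho/k)^{3/2}\qquad(1\le h\le H).$$

*Proof.* For real coefficients $\lambda_i$, put $\psi(w)=\sigma(w^\top x)-\sum_i\lambda_i\sigma(w^\top x_i)$. Let $\tau=c'\rho/k$ and
$$\mathcal A=\{w:\|w\|\le1,\ |w^\top x|\le\tau/2,\ |w^\top x_i|>\tau\text{ for all }i\}.$$
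Within the unit ball, the slab for $x$ has volume at least $c\tau$. Its intersection with the slab for $x_i$ has volume at most $C\tau^2/\rho$. Hence $\operatorname{vol}(\mathcal A)\ge c\tau$ if $c'$ is small.

For $w\in\mathcal A$, the terms involving $x_i$ are affine on the segment from $w-\tau x$ to $w+\tau x$. Therefore
$$\psi(w+\tau x)+\psi(w-\tau x)-2\psi(w)=\tau-|w^\top x|\ge\tau/2 .$$
One of the three values of $\psi$ has magnitude at least $\tau/8$. So $\{\|w\|\le2:|\psi(w)|\ge\tau/8\}$ has volume at least $\operatorname{vol}(\mathcal A)/3$, and Gaussian probability at least $c\tau$.

As the coefficients and the threshold vary, the sets $\{|\psi|\ge t\}$ are unions of two halfspaces in at most $k$ fixed features. By the Vapnik–Chervonenkis inequality, their frequencies among the $m$ rows are all within $\epsilon$ of their probabilities, except with probability $8m^{Ck}e^{-m\epsilon^2/32}$. Take $\epsilon$ to be a small multiple of $\tau$, and note that $m\tau^2\ge cm^{1/3}/k^2$. Uniformly in the coefficients, we obtain $m^{-1}\sum_r\psi(w_r)^2\ge c\tau^3$. This is the claim for $h=1$.

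For $h\ge2$, condition on the lower layers and define $\psi$ with $a^{h-1}(x)$ and $a^{h-1}(x_i)$ in place of $x$ and $x_i$. Put $y=a^{h-1}(x)-\sum_i\lambda_ia^{h-1}(x_i)$. Since $\psi(w)-\psi(-w)=w^\top y$, symmetry gives $\mathbb P(|\psi(w)|\ge\|y\|/2)\ge c$. The same uniform bound yields $\|a^h(x)-\sum_i\lambda_ia^h(x_i)\|\ge c\|y\|$ for all coefficients. Induction completes the proof. ∎

**Lemma B.3.** *Under Assumption 2, w.h.p.*
$$\mu_r^h(t):=\mathbb P_X(|p_r^h(X)|\le t)\le Kt^{2\gamma/3}$$
*for all $2\le h\le H$, all $r$ and all dyadic $t\in[m^{-1/2},1]$.*

*Proof.* Take independent copies $X^{(1)},\dots,X^{(k)}$ of $X$. Then
$$\mathbb E_{\rm init}\,\mu_r^h(t)^k=\mathbb P\big(|p_r^h(X^{(j)})|\le t\text{ for all }j\big).$$
Given the inputs and the lower layers, these preactivations are jointly Gaussian. The conditional standard deviation of the $j$th, given its predecessors, is $\sqrt2$ times the distance from $a^{h-1}(X^{(j)})$ to the span of the preceding feature vectors.

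Let $\rho_j=\min\{1,\min_{i<j,\pm}\|X^{(j)}\pm X^{(i)}\|\}$ and $\kappa=Ctk^{3/2}$, with $C\ge1$. Lemma B.2 gives
$$\mathbb E_{\rm init}\,\mu_r^h(t)^k\le\mathbb E\prod_{j=1}^k\min\{1,\kappa\rho_j^{-3/2}\}+k\exp(-m^{1/4}).$$
The lemma is not needed when $\rho_j<m^{-1/3}$, because the corresponding factor is then $1$.

Given the preceding inputs, $\mathbb P(\rho_j\le\zeta)\le Ck\zeta^\gamma$. If $\kappa<1$, the conditional mean of the $j$th factor is therefore at most
$$\kappa+Ck\int_\kappa^1(\kappa/u)^{2\gamma/3}\,du\le Ck\,\kappa^{2\gamma/3}\log(e/\kappa)\le Kt^{2\gamma/3}.$$
The final bound is trivial if $\kappa\ge1$. Since $k\exp(-m^{1/4})\le t^k$, we get $\mathbb E_{\rm init}\,\mu_r^h(t)^k\le(Kt^{2\gamma/3})^k$. Markov's inequality gives failure probability $e^{-k}$ after enlarging $K$. A union bound finishes the proof. ∎

### B.3 A weighted inequality

Put $\Lambda=\sqrt m\,\varepsilon_m$. Give the unit $(h,r)$, for $1\le h\le H$, the weight $\mathsf w_r^h(x)=|p_r^h(x)|+m^{-1/2}$.

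**Lemma B.4.** *Under Assumption 2, w.h.p. there is a set $\mathcal I$ of at most $C\Lambda^2$ units such that*
$$\Psi_v(x):=\sum_{(h,r)\notin\mathcal I}\frac{q_r^h[v](x)^2}{\mathsf w_r^h(x)}$$
*satisfies $\mathbb E_X\Psi_v(X)\le K\Lambda\|v\|^2$ for all $v$.*

*Proof.* Let $\mathcal I$ consist of the first-layer units with $\|w_r\|\le m^{-1/(d+2)}$. As in Appendix A, $|\mathcal I|\le Cm^{2/(d+2)}\le C\Lambda^2$. Below, $t$ ranges over the dyadic numbers in $[m^{-1/2},1]$. Every unit outside $\mathcal I$ satisfies
$$\mu_r^h(t)\le K\Lambda t. \tag{9}$$
For $h=1$, this follows from the slab condition. For $h\ge2$, it follows from Lemma B.3 and $t^{2\gamma/3}\le t\,m^{1/2-\gamma/3}$.

We have $1/\mathsf w_r^h\le1+\sum_t(2/t)\mathbf 1\{|p_r^h|\le t\}$ and $\|q^h[v]\|\le C\|v\|$. So it suffices to prove, for each $h$ and $t$,
$$\mathbb E_X\sum_{r:(h,r)\notin\mathcal I}q_r^h[v]^2\,\mathbf 1\{|p_r^h|\le t\}\le K\Lambda t\|v\|^2. \tag{10}$$
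The $r$th coordinate of the term $v^ha^{h-1}$ in (8) has magnitude at most $C\|v_r^h\|$, so (9) handles this term. In particular, (10) holds for $h=1$.

For $h\ge2$, the other term has coordinates $m^{-1/2}\langle W_r^h,\mathcal B(x)v\rangle$, where $\mathcal B(x)v=D^{h-1}q^{h-1}[v]$. The map $\mathcal B(x)$ depends only on the lower layers and has norm at most $C$. Its contribution to (10) is at most $2v^\top(\sum_rZ_r)v$, with
$$Z_r=\frac1m\mathbb E_X\big[\mathbf 1\{|p_r^h(X)|\le t\}\,\mathcal B(X)^\top W_r^h(W_r^h)^\top\mathcal B(X)\big].$$
Given the lower layers, these matrices are independent and positive semidefinite.

For $w\sim\mathcal N(0,2I)$ and $\|a\|\ge c$, splitting $w$ along $a$ and $a^\perp$ gives
$$\mathbb E\big[\mathbf 1\{|w^\top a|\le t\}ww^\top\big]\preceq2\,\mathbb P(|w^\top a|\le t)\,I\preceq CtI .$$
Thus $\|\sum_r\mathbb EZ_r\|\le Ct$. By (9) and Lemma B.1(i), w.h.p. every $\|Z_r\|$ is at most $R_0:=K\Lambda t$.

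The matrix Chernoff inequality [23] states that independent positive semidefinite $n\times n$ matrices of norm at most $R_0$ have a sum of norm at least $u$ with probability at most $n2^{-u/R_0}$, provided $u$ is at least $2e$ times the norm of the expected sum. Apply it to $Z_r\mathbf 1\{\|Z_r\|\le R_0\}$, with $n\le Hm^2$ and $u=CR_0\log^2m$. This proves (10). ∎

### B.4 Proof of Lemma 5.1(b)–(d), multi-layer NNs

Fix an input $x$ satisfying Lemma B.1(ii) and (iii). Let $\theta\in S$ and $\|v\|\le1$. A tilde marks quantities at $W(0)+\theta$. Lemma B.1(i) and induction over the layers give
$$\|\tilde p^h-p^h\|+\|\tilde q^h[v]\|\le C,\qquad\|\tilde a^h-a^h\|+\|\tilde U^h-U^h\|\le Cm^{-1/2}.$$
Subtract the two versions of (8) and unroll. Do the same for the forward recursion, using $\sigma(\tilde p)-\sigma(p)=D(\tilde p-p)+(\tilde D-D)\tilde p$. With remainders measured in Euclidean norm, this gives
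$$\tilde q^h[v]-q^h[v]=\sum_{l<h}J^{h,l}(\tilde D^l-D^l)\tilde q^l[v]+O(m^{-1/2}), \tag{11}$$
$$\tilde p^h-p^h-q^h[\theta]=\sum_{l<h}J^{h,l}(\tilde D^l-D^l)\tilde p^l+O(m^{-1/2}). \tag{12}$$

Let $F$ be the set of units at which $\tilde D$ and $D$ differ. Put $n=|F|$ and $\mathsf w=\sum_F\mathsf w_r^h$. By Lemma B.1(ii), at most $Cmt$ units have weight at most $t$, for any $t>0$. Hence half the units of $F$ have weight at least $cn/m$, and
$$n/\sqrt m\le C\sqrt{\mathsf w}. \tag{13}$$

On $F$, both $|p_r^h|$ and $|\tilde p_r^h|$ are at most $|\tilde p_r^h-p_r^h|$. The vectors multiplied by $J^{h,l}$ in (11) and (12) are therefore supported on $F$ and have norm at most $C$. By Lemma B.1(iii), the right side of either equation, restricted to $F$, has $\ell_1$ norm at most $\sqrt n\cdot K\sqrt{n/m}\le K\sqrt{\mathsf w}$.

Equation (11) at $h=H+1$, with Lemma B.1(iii) for single entries, also gives
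$$|\langle\nabla f_\theta(x)-\varphi(x),v\rangle|\le Km^{-1/2}\Big(1+\sum_F|\tilde q_r^h[v]|\Big). \tag{14}$$
The last sum is at most $C\sqrt n$, so
$$\|\nabla f_\theta(x)-\varphi(x)\|^2\le K(1+n)/m. \tag{15}$$

*Without Assumption 2.* Cauchy–Schwarz gives $\mathsf w\le C\sqrt n$. By (13), $n\le Cm^{2/3}$. Then (15) proves (b) and (c) with $\varepsilon_m=m^{-1/6}$.

*Under Assumption 2.* Apply Cauchy–Schwarz separately on $F\setminus\mathcal I$ and on $\mathcal I$. For every direction $v'$,
$$\sum_F|q_r^h[v']|\le\sqrt{\Psi_{v'}\mathsf w}+C\Lambda\|v'\|. \tag{16}$$
Using (12), (13) and (16) with $v'=\theta$, we obtain
$$\mathsf w\le\sum_F|\tilde p_r^h-p_r^h|+\frac n{\sqrt m}\le\sqrt{\Psi_\theta\mathsf w}+C\Lambda+K\sqrt{\mathsf w}.$$
Since $\Lambda\ge1$, it follows that $\mathsf w\le K(\Psi_\theta+\Lambda)$. Now (11), (14) and (16) yield
$$|\langle\nabla f_\theta(x)-\varphi(x),v\rangle|\le Km^{-1/2}\big(\Lambda+\Psi_\theta(x)+\Psi_v(x)\big).$$
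Taking expectations and applying Lemma B.4 proves (b). By (13), the right side of (15) is at most $Km^{-1/2}(1+\mathsf w)$, which proves (c).

*Claim (d).* Now let the tilde denote the input $\pi(x)$, with unchanged weights. Equation (11) holds with remainder $O(\zeta)$. The argument for (15) gives
$$\|\varphi(x)-\varphi(\pi(x))\|^2\le K(\zeta^2+n/m),$$
where $n$ counts the units whose states differ at the two inputs. By Lemma B.1(i), the angle between $a^{h-1}(x)$ and $a^{h-1}(\pi(x))$ is at most $C\zeta$. Given the lower layers, the units of layer $h$ therefore differ independently with probability at most $C\zeta$. Hence $n\le Cm\zeta$ w.h.p. for each fixed $x$, and (7) follows. ∎

## C Proof of theorems

### C.1 Proof of Lemma 5.2

Boundedness follows from Lemma 5.1(a). By (6) and Lemma 5.1(b), for $X\in\{X_1,X_2\}$,
$$\mathbb E_X|f_\theta-\hat f_\theta|\le K\varepsilon_m,\qquad\text{and hence}\qquad\mathbb E_X|f_\theta-\hat f_\theta|^2\le K\varepsilon_m. \tag{17}$$
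The integrand of $\phi$ is $K$-Lipschitz in the two network outputs, so $|\phi-\hat\phi|\le K\varepsilon_m$.

Each block of $g-\hat g$ has the form
$$\rho\,(\nabla f-\varphi)+(\rho-\hat\rho)\,\varphi ,$$
where $|\rho|\le K$ and, by (17), $\mathbb E|\rho-\hat\rho|+\mathbb E|\rho-\hat\rho|^2\le K\varepsilon_m$. Testing the mean against a unit vector and using Lemma 5.1(b) bounds $\|G-\hat G\|$. Lemma 5.1(c) bounds the second moment. ∎

### C.2 Proof of Lemma 5.3

Let $R\le C$ be the diameter of $\mathcal Z$. Sums run over $0\le t<n$. Consider any updates $z_{t+1}=\Pi(z_t-\eta h_t)$, and put $\Delta_t=z_{t+1}-z_t$. For every $z\in\mathcal Z$, the optimality condition for the projection telescopes to
$$\sum\langle h_t,z_{t+1}-z\rangle\le\frac{R^2}{2\eta}-\frac1{2\eta}\sum\|\Delta_t\|^2. \tag{18}$$
Young's inequality then gives
$$\sum\langle h_t,z_t-z\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum\|h_t\|^2. \tag{19}$$

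In Algorithm 2, $h_t=G(z_t)+e_t+\bar e$, where $\bar e=\bar g-G(z_0)$. Given $\bar g$, the $e_t$ are martingale differences bounded by $K$. Thus
$$\hat G(z_{t+1})=h_t+M\Delta_t-e_t-\bar e+(\hat G-G)(z_t). \tag{20}$$
Put $Q_t=Q(z_t-z^*)$. Since $\|\varphi\|\le K$, for all $z$ and $w$ we have
$$\|M^\top w\|^2+\mathbb E\|\hat g(z+w;\xi)-\hat g(z;\xi)\|^2\le Kw^\top\Sigma w\le KQ(w)/\alpha. \tag{21}$$
We pair (20) with $z_{t+1}-z$ and bound the terms in turn.

*The drift term.* Write $z_{t+1}-z=(z_{t+1}-z^*)+(z^*-z)$. The second part telescopes, since $\sum\Delta_t=z_n-z_0$. Young's inequality and (21) give
$$\sum\langle M\Delta_t,z_{t+1}-z\rangle\le\frac1{4\eta}\sum\|\Delta_t\|^2+\frac{K\eta}\alpha\sum Q_{t+1}+K. \tag{22}$$

*The martingale term.* As in [24], introduce auxiliary iterates $y_0=z_0$ and $y_{t+1}=\Pi(y_t+\eta e_t)$. Decompose $z-z_{t+1}=(z-y_t)+(y_t-z_t)-\Delta_t$, and apply (19) to $(y_t)$. For all $z$,
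$$\sum\langle e_t,z-z_{t+1}\rangle\le\frac{R^2}{2\eta}+\frac1{4\eta}\sum\|\Delta_t\|^2+\sum Z_t,\qquad Z_t=\langle e_t,y_t-z_t\rangle+\tfrac32\eta\|e_t\|^2. \tag{23}$$
Let $\mathbb E_t$ denote expectation given the past. Lemma 5.2 and (21) show that
$$V_t:=\mathbb E_t\|e_t\|^2\le K\big(\varepsilon_m+(Q_t+Q_0)/\alpha\big).$$
If $K_0$ is large, then $\eta|Z_t|\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E_te^{\eta Z_t}\le\exp(K\eta^2V_t)$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-\ell}$,
$$\sum Z_t\le K\eta\sum V_t+\ell/\eta. \tag{24}$$

*Absorbing the variance.* Combine (4), (18), (20), (22), (23), (24) and Lemma 5.2. The terms $\|\Delta_t\|^2$ cancel, leaving
$$\mathcal G\le K_1\Big(\frac\ell{\eta n}+\varepsilon_m+\frac\eta\alpha\Big(Q_0+\frac1n\sum_{t=1}^nQ_t\Big)\Big)+\Xi,\qquad
\Xi=\sup_{\|w\|\le R}\Big(\langle\bar e,w\rangle-\frac\alpha2w^\top\Sigma w\Big).$$
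Here $K_1$ does not depend on $K_0$. By (5), $n^{-1}\sum_{t=1}^nQ_t\le2\mathcal G$. Choose $K_0\ge32K_1$ and put $\nu=\ell/n$. Then
$$\mathcal G\le Q_0/16+K(\nu/\alpha+\varepsilon_m)+2\Xi. \tag{25}$$

*The batch error.* We use Bernstein's inequality in Hilbert space [25]. For $n$ independent copies of a vector with norm at most $a$ and second moment at most $V$, the sample mean is within $C(\sqrt{V\nu}+a\nu)$ of the expectation with probability at least $1-2e^{-\ell}$.

Split $\bar e=\hat e+e'$, where $\hat e$ is the sampling error of the batch mean of $\hat g(z_0;\xi)$. Bernstein's inequality and Lemma 5.2 give $\|e'\|\le K(\varepsilon_m+\nu)$. For $\lambda>0$ and $\|w\|\le R$,
$$\langle\hat e,w\rangle-\frac\alpha2w^\top\Sigma w\le\frac{\lambda R^2}2+\frac12\big\|(\alpha\Sigma+\lambda I)^{-1/2}\hat e\big\|^2 .$$
Each block of $\hat g$ is a scalar bounded by $K$ times $\varphi(X_i)$. Hence $(\alpha\Sigma+\lambda I)^{-1/2}\hat g$ has norm at most $K/\sqrt\lambda$, and its second moment is at most
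$$K\operatorname{tr}\big(\Sigma(\alpha\Sigma+\lambda I)^{-1}\big)\le K\Big(\frac{\zeta^{1-d}}\alpha+\frac{\zeta+m^{-1/2}}\lambda\Big).$$
The last step uses Lemma 5.1(d): after the largest $C\zeta^{1-d}$ eigenvalues of $\Sigma$, the remaining ones sum to at most $K(\zeta+m^{-1/2})$.

Apply Bernstein's inequality again, with $\lambda=\nu+\sqrt{\nu(\zeta+m^{-1/2})}$. Since $m^{-1/2}\le\varepsilon_m$,
$$\Xi\le K\big(\nu\zeta^{1-d}/\alpha+\sqrt{\nu\zeta}+\nu+\varepsilon_m\big).$$
The choice $\zeta=\min\{1,(\nu/\alpha^2)^{1/(2d-1)}\}$ gives $\Xi\le K(\varrho(\nu)+\varepsilon_m)$. Substituting in (25) proves the lemma. The three events fail with total probability at most $5e^{-\ell}$. ∎

### C.3 Proof of Theorem 4.1

Work on the event of Lemma 5.1. Define the duality gap
$$\Delta=\max_{u\in\mathcal F}\phi(\bar f,u)-\min_{f\in\mathcal F}\phi(f,u_{\bar\omega}).$$
By (2),
$$L(\bar f)-\varepsilon_{\rm cl}/2\le\max_{u\in\mathcal F}\phi(\bar f,u)\le L^*+\Delta. \tag{26}$$
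By Lemma 5.2, $\Delta\le\sup_z\Gamma(\bar z,z)+K\varepsilon_m$.

*Part 1.* Put $e_t=g(z_t;\xi_t)-G(z_t)$, and define $y_t$ as in Appendix C.2. Use convexity, (4), Lemma 5.2, and (19) for both $(z_t)$ and $(y_t)$. This gives
$$\sup_z\Gamma(\bar z,z)\le K\Big(\eta+\frac1{\eta T}+\varepsilon_m\Big)+\frac1T\sum_{t<T}\langle e_t,y_t-z_t\rangle .$$
Azuma's inequality bounds the last term by $K\sqrt{\log(1/\delta)/T}$.

By (17), the average $T^{-1}\sum_tf_{\theta_t}$ is within $K\varepsilon_m$ of $\bar f$ in $L^1$. Since $A$ contracts $L^1$ and $L^\infty$, the objective $L$ is $K$-Lipschitz in $L^1$ on functions bounded by $K$. The bound therefore holds for this average too.

*Part 2.* First consider the game at level $\alpha'$. Let $\mathcal G_k$ be the value of $\mathcal G$ in epoch $k$, and put $\mathcal G_0=Q(z^*)/2\le K$. For $k\ge1$, convexity and (5) give
$$\tfrac12Q(\tilde z_k-z^*)\le\sup_z\Gamma(\tilde z_k,z)\le\mathcal G_k .$$
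Apply Lemma 5.3 in epoch $k=k_*-j$ with $\ell_k=\log(10/\delta)+j$. The failure probabilities sum to less than $\delta$. We have $2^{k_*}>T/8$ and $\varrho(a\nu)\le a\varrho(\nu)$ for $a\ge1$, so
$$\mathcal G_k\le\tfrac18\mathcal G_{k-1}+K\big(2^j(1+j)\log(10/\delta)\,\varrho(1/T)+\varepsilon_m\big).$$
The series $\sum_j8^{-j}2^j(1+j)$ converges, and $8^{-k_*}\mathcal G_0\le K/T$. Also $\varrho(1/T)\le4r(\alpha,T)$, because $\alpha'^2T=\max\{1,\alpha^2T\}$. Unrolling the recursion gives
$$\Delta\le K\big(r(\alpha,T)\log(10/\delta)+\varepsilon_m\big) \tag{27}$$
for the game at level $\alpha'$.

If $\alpha'\ne\alpha$, then $\alpha<T^{-1/2}$, and the two payoffs differ uniformly by at most $KT^{-1/2}\le Kr(\alpha,T)$. Thus (27) holds at level $\alpha$ as well, and (26) completes the proof. ∎

### C.4 Proof of Theorem 4.2

The proof uses an Assouad hypercube. Inner products refer to the uniform probability measure on the unit sphere.

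*The limiting kernel.* For unit $x,x'$ and $t=x^\top x'$, let
$$\mathcal K(x,x')=t\,\mathbb P_w(w^\top x>0,\ w^\top x'>0)=\frac t4+\frac{t\arcsin t}{2\pi}.$$
Denote its reproducing kernel norm by $\|\cdot\|_{\mathcal K}$. This norm dominates the supremum norm. The functions $1$ and $\psi_0(x)=\sqrt d\,x_{[1]}$, where $x_{[1]}$ is the first coordinate, are orthonormal eigenfunctions with positive eigenvalues.

By Proposition 5 of [16] and the discussion following it, the eigenvalue of $\mathcal K$ on spherical harmonics of large even degree $j$ has order $j^{-d}$. There are $\Theta(j^{d-1})$ such harmonics up to degree $j$. We may thus choose orthonormal mean-zero eigenfunctions $\psi_1,\psi_2,\dots$ with eigenvalues at least $c\,i^{-d/(d-1)}$. For any signs $\tau_i$,
$$\Big\|\sum_{i=1}^J\tau_i\psi_i\Big\|_{\mathcal K}\le C_1J^{(2d-1)/(2d-2)}. \tag{28}$$

Every $f$ with $\|f\|_{\mathcal K}<\infty$ has a representation $f(x)=\mathbb E_w[\mathbf 1\{w^\top x>0\}x^\top a_f(w)]$ with $\mathbb E\|a_f\|^2=\|f\|_{\mathcal K}^2$. Set $\theta(f)_r=m^{-1/2}s_ra_f(W_r(0))$. By the law of large numbers, in probability as $m\to\infty$,
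$$\|\theta(f)\|\to\|f\|_{\mathcal K},\qquad\|\hat f_{\theta(f)}-f\|\to0. \tag{29}$$

*The family.* Choose $\kappa\in(0,1]$ with $\kappa\|\psi_0\|_{\mathcal K}\le B/8$. Set
$$c_1=\min\Big\{\frac B4,\frac\kappa{2\sqrt d},\frac{\kappa^2}B\Big\},\qquad\rho_1=\frac{c_1}{C_1}.$$
For a small constant $\epsilon\le\rho_1$, put
$$\chi=\kappa\epsilon T^{-1/2},\qquad\rho=\min\{\rho_1,\chi/\alpha\},\qquad J=\big\lfloor(\rho_1/\rho)^{(2d-2)/(2d-1)}\big\rfloor,$$
with $\chi/0=\infty$. Note that $\chi\le\rho$. For $\tau\in\{\pm1\}^J$, define
$$f^\tau=\rho\sum_{i=1}^J\tau_i\psi_i,\qquad h^\tau=\epsilon T^{-1/2}\sum_{i=1}^J\tau_i\psi_i .$$
By (28), $\|f^\tau\|_{\mathcal K}\le c_1$ and $\|h^\tau\|_\infty\le c_1/\kappa$.

Under $P_\tau$, let $(U_1,U_2)$ have density $1+h^\tau(u_1)\psi_0(u_2)$ on the product of two spheres. This density is at least $1/2$ and has uniform marginals. Set
$$X_1=U_1/2,\qquad X_2=U_2,\qquad Y=\kappa\psi_0(X_2).$$
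Assumptions 1 and 2 hold with $c_0$ depending only on $d$. Viewing functions of $X_1$ as functions of $U_1$, we have
$$Af-b=\langle f,1\rangle+(\langle f,h^\tau\rangle-\kappa)\psi_0, \tag{30}$$
$$L_\tau(f)=\tfrac12\langle f,1\rangle^2+\tfrac12(\langle f,h^\tau\rangle-\kappa)^2+\tfrac\alpha2\|f\|^2. \tag{31}$$

*Closedness.* The law of large numbers gives $\|\mathbb E_{U_1}\varphi(U_1)\|^2\to\iint\mathcal K=\|1\|_{\mathcal K}^{-2}$. Homogeneity and (17) then imply $|\langle f,1\rangle|\,\|1\|_{\mathcal K}\le B/2+o_P(1)$, uniformly over $f\in\mathcal F$. Also $|\langle f,h^\tau\rangle-\kappa|\le Bc_1/\kappa+\kappa\le2\kappa$.

Let $\omega$ be the linear combination of $\theta(1)$ and $\theta(\psi_0)$ with the coefficients in (30). Its norm is at most $3B/4+o_P(1)$. By (17) and (29), $u_\omega$ approximates $Af-b$ uniformly over $f\in\mathcal F$. Thus $\varepsilon_{\rm cl}\to0$ in probability.

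*The comparator.* Since $X_1=U_1/2$, the weights $\theta(2f^\tau)$ approximate $f^\tau$. Their norm is at most $B/2+o_P(1)$. As $L_\tau^*\le L_\tau(0)=\kappa^2/2$, we get $\limsup_m\mathbb E_{\rm init}L_\tau^*\le L_\tau(f^\tau)$.

Put $\mathcal S=J\rho\chi$. We have $\alpha\rho\le\chi$ and $\mathcal S\le J\rho^2\le c_1^2\le\kappa^2/8$. Hence
$$L_\tau(f^\tau)-\frac{\kappa^2}2=-\mathcal S+\frac{\mathcal S^2}{2\kappa^2}+\frac\alpha2J\rho^2\le-\frac{\mathcal S}4. \tag{32}$$

*An arbitrary estimator.* Draw $\tau$ uniformly, and let $\bar\tau$ be its posterior mean given the data. The initialization is independent of both. Two laws that differ in one sign have chi-square divergence at most $8\epsilon^2/T$ per sample. By Pinsker's inequality, their $T$-fold products are within $2\epsilon$ in total variation.

Now $\mathbb E|\bar\tau_i|$ equals the total variation distance between the mixtures with $\tau_i=1$ and $\tau_i=-1$. Therefore $\mathbb E\|\bar\tau\|^2\le2\epsilon J$. By (31),
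$$\mathbb EL_\tau(\check f)-\frac{\kappa^2}2\ge\mathbb E\Big[-\chi\|\bar\tau\|\|\check f\|+\frac\alpha2\|\check f\|^2\Big].$$
If $\rho=\chi/\alpha$, minimizing over $\|\check f\|$ bounds the right side below by $-\epsilon\mathcal S$. Otherwise $\rho=\rho_1$ and $J=1$, and $\|\check f\|\le B$ bounds it below by $-\chi B\sqrt{2\epsilon}$. For a sufficiently small constant $\epsilon$, both bounds are at least $-\mathcal S/8$.

Together with (32), this shows that for large $m$ the average suboptimality of every estimator is at least $\mathcal S/16$. Finally, $\rho\ge c(1+\alpha^2T)^{-1/2}$, so
$$\mathcal S\ge c\,\chi\rho^{1/(2d-1)}\ge c\,r(\alpha,T).\qquad∎$$

### C.5 Proof of Theorem 4.3

Optimality of $f^\alpha$ gives $L(f^\alpha+h)=L(f^\alpha)+\frac12\|Ah\|^2+\frac\alpha2\|h\|^2$ for every $h$. Since $\|A\|\le1$, it follows that $L^*\le L(f^\alpha)+\varepsilon_f$.

Take $h=\bar f-f^\alpha$, and choose $u\in\mathcal F$ with $\|u-u^\alpha\|^2=\varepsilon_u$. By (2) and Young's inequality,
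$$\phi(\bar f,u)-L(f^\alpha)=\frac\alpha2\|h\|^2+\langle Ah,u-u^\alpha\rangle-\frac{\varepsilon_u}2\ge\frac\alpha4\|h\|^2-\frac{2\varepsilon_u}\alpha .$$
The second inequality in (26) does not involve $\varepsilon_{\rm cl}$. It yields
$$\|h\|^2\le\frac4\alpha\Big(\Delta+\varepsilon_f+\frac{2\varepsilon_u}\alpha\Big).$$
Insert (27), and use $r(\alpha,T)/\alpha\le(\alpha^2T)^{-d/(2d-1)}$. The regularization bias satisfies
$$\|f^\alpha-f^\circ\|\le\|w\|\sup_{0\le t\le1}\frac{\alpha t^{\beta/2}}{\alpha+t}\le\|w\|\,\alpha^{\min\{\beta/2,1\}}.$$
The triangle inequality completes the proof. ∎
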